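# Graph Quilting When Only the Blocks Are Nonparanormal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparanormal Graph Quilting estimates a conditional dependence graph from overlapping blocks of variables, assuming that all the variables together have a Gaussian copula. The data can check this assumption only within blocks. We ask what can be learned about the graph when only that part is assumed. We show that every graph whose unobserved cliques are suitably connected is the exact graph of a positive density with any prescribed Gaussian block laws. When the blocks are layers holding less than about a third of the variables, one fixed graph of degree four, with no edge between jointly observed variables, fits all such block laws using pairwise interactions. So does each of its supergraphs. For chordal graphs with cliques no larger than the overlaps, our connectivity condition is also necessary. Two-sided curvature bounds on the log density reverse the conclusion. Each block is then a marginal of a Gaussian model on the true graph. If in addition the blocks are layers and the unobserved interactions are weak, maximum determinant quilting recovers the observed edges, with an error bound free of the dimension.

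## 1 Introduction

Graphical models are widely used to describe functional connectivity between neurons. In calcium imaging, a population is often recorded as a sequence of overlapping layers, so that many pairs of neurons are never seen together. Estimating the graph of the whole population from such recordings is the Graph Quilting problem.

Vinci et al. (2019) introduced this problem for Gaussian data. Their maximum determinant (MAD) method recovers the edges between jointly observed pairs, and a superset of the other edges, under a weak distortion condition and further structural assumptions. Chang et al. (2022) gave a low-rank alternative. Since fluorescence traces are far from Gaussian, Chang et al. (2023) extended both methods to the nonparanormal model of Liu et al. (2009), and proved that the MAD guarantees carry over.

Their model allows arbitrary margins, but it specifies the copula of the entire population, which is never recorded. An experimenter can at best confirm that each block has a Gaussian copula. This raises our question: *if every block is exactly nonparanormal, what do the blocks say about the graph?*

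The closest results concern the conditional independences visible in marginals. Budroni et al. (2016) observed that marginals cannot refute a chordal graph containing all jointly observed pairs. Keret et al. (2026) identify a graph, under faithfulness, up to its latent projections onto the blocks. They point out that the block distributions might narrow this class through Gaussian rank constraints (Sullivant et al., 2010), and leave such refinements to future work. Neither paper determines which sparse graphs can produce given block laws.

In this paper we answer the question in two regimes. If the joint density is only assumed positive, a large class of sparse graphs can produce all Gaussian block laws exactly, and no feature of those laws can distinguish among these graphs. If the log density has bounded curvature, every Gaussian constraint on a single block remains valid. For layered designs with weak unobserved interactions, so does MAD recovery of the observed edges.

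Our construction borrows two ideas. Shah and Peters (2020) hide information in the fine digits of a conditioning variable to show that conditional independence is untestable. Chaum (1988) shares a secret additively over a graph, so that a coalition which does not disconnect the graph learns only a sum. It is also known that never-observed nodes let sparse Markov random fields simulate circuits (Bogdanov et al., 2008). Our setting has no spare nodes: each is observed, and each block law must be matched exactly, fine digits included.

Section 2 sets up the problem. Section 3 describes graphs that fit all block laws, and Section 4 gives the positive results. Section 5 treats imaging designs, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Blockwise Nonparanormal Graph Quilting

### 2.1 Problem Set-up

Let $V=[p]$ be covered by proper subsets $V_1,\dots,V_K$, the blocks, with $p_k=|V_k|$. The observed pairs form the set $O=\bigcup_k V_k\times V_k$, which we also view as a graph on $V$.

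**Definition 1.** A random vector $X$ is *blockwise nonparanormal* if there are strictly increasing functions $f_j$ and a correlation matrix $\Sigma\succ0$ such that $Z=(f_j(X_j))_{j\in V}$ has a positive density on $\mathbb R^p$ and $Z_{V_k}\sim\mathcal N(0,\Sigma_{V_k})$ for every $k$.

Samples from the blocks then have the same law as under $\mathrm{NPN}_p(f,\Sigma)$. No amount of data can therefore tell whether the whole vector is nonparanormal.

The *graph* $G=(V,E)$ of $X$ joins $i$ and $j$ unless they are conditionally independent given all other variables. We write $E_O=E\cap O$. The graph is unchanged by the $f_j$, so we work with $Z$. As the density is positive, separation in $G$ implies conditional independence (Lauritzen, 1996).

**Definition 2.** A graph $G$ is *universal* if, for every correlation matrix $\Sigma\succ0$, some positive density has graph exactly $G$ and block laws $\mathcal N(0,\Sigma_{V_k})$, $k=1,\dots,K$.

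### 2.2 Hidden Cliques

A set of nodes is *hidden* if it is contained in no block. A set $S$, possibly empty, *separates* $G$ if $G-S$ is disconnected.

**Definition 3.** A *backing* of $G$ is a family $\mathcal F$ of hidden cliques of $G$ that covers $V$ and has the following property. For every $k$, any two members of $\mathcal F$ are linked by a chain of members in which consecutive ones share a node outside $V_k$.

A backing of $G$ is also a backing of every supergraph of $G$. If all edges of $G$ are hidden, they form a backing exactly when no subset of a block separates $G$.

## 3 Graphs That Fit All Block Laws

**Theorem 1.** *Suppose that $G$ has a backing $\mathcal F$. Let $q$ be any positive continuous density on $\mathbb R^p$, and let $N$ be a positive integer. There is a positive density $\pi$ with the following properties.*

1. ***Prescribed graph.*** *The graph of $\pi$ is exactly $G$, and $\pi$ is a product of factors indexed by the nodes, the edges and the members of $\mathcal F$.*
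2. ***Identical blocks.*** *$\pi$ and $q$ have the same marginal on every block.*
3. ***Nearby joint law.*** *$\pi$ and $q$ give the same mass to every cube of the grid $N^{-1}\mathbb Z^p$.*

*In particular, $G$ is universal. Moreover, $\pi$ is a total variation limit of positive $C^\infty$ densities that factorize in the same way.*

If $\mathcal F$ consists of edges, then $\pi$ has only pairwise interactions, as a nonparanormal density does. By part 3, samples from $\pi$ and $q$ can be coupled to differ by at most $1/N$ in each coordinate. Even the rank correlations of the hidden pairs can thus be made arbitrarily close to those of $q$.

The last assertion shows that smoothness alone does not help statistically. A test of "the law is Markov to $G$" that is based on the blocks and has level $\alpha$ over smooth densities has power at most $\alpha$ against every nonparanormal law, at every sample size.

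In the proof, the fine digits of each variable hold random shares of its coarse value. One hidden clique reads all the coarse values from these shares and reweights them, while each block sees only independent noise. This matches step functions exactly. We reach $q$ by repeating the construction on ever thinner sets.

The next result shows that separators lying inside a block are a real obstruction.

**Theorem 2.**

*(a) If a proper subset $S$ of a block separates $G$ but does not separate $O$, then $G$ is not universal.*

*(b) Suppose that $|V_k\cap V_{k+1}|\ge s$ for all $k<K$, and let $G$ be chordal with no clique of more than $s$ nodes. Then the following are equivalent: $G$ is universal; $G$ has a backing; no subset of a block separates $G$.*

For graphs with only hidden edges, part (a) is also a converse to Theorem 1, except when every separator lying in a block is a whole block or separates $O$.

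## 4 Edge Recovery under Curvature Bounds

The densities of Theorem 1 oscillate on fine scales. We now show that excluding such behavior restores Gaussian structure. Write the density of $Z$ as $e^{-U}$, and let $\|\cdot\|$ be the operator norm.

**Assumption A (Bounded curvature).** $U$ is $C^2$, and $\kappa^{-1}I\preceq\nabla^2U(x)\preceq\kappa I$ for all $x$.

For a nonparanormal law, this is the usual bound on the eigenvalues of the precision matrix.

**Theorem 3.** *Let a blockwise nonparanormal law with graph $G$ satisfy Assumption A. For every $k$, there is a matrix $H_k$ in the closed convex hull of $\{\nabla^2U(x):x\in\mathbb R^p\}$ such that*
$$(H_k^{-1})_{V_k}=\Sigma_{V_k}.$$
*Hence each block law is a marginal of a Gaussian law that is Markov to $G$. If $|E|<\binom{p_k}{2}$, the correlation matrices $\Sigma_{V_k}$ that can arise for this $G$ form a Lebesgue null set.*

Theorem 3 allows strong hidden edges. It shows that every constraint which a Gaussian model on $G$ places on one block remains valid. For example, $\operatorname{rank}\Sigma_{A,B}\le|C|$ whenever $A,B\subseteq V_k$ are separated by $C$, even if $C$ is hidden. This justifies the blockwise refinements suggested by Keret et al. (2026) beyond the Gaussian case. Theorem 1 shows that some such assumption is needed.

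To recover edges we use two more assumptions.

**Assumption B (Layers).** The blocks containing any given node have consecutive indices.

This describes sequential imaging. Put $S_k=V_k\cap V_{k+1}$, and let $[\,\cdot\,]$ denote padding by zeros. The population MAD solution is then (Lauritzen, 1996)
$$\widetilde\Theta=\sum_{k=1}^K[\Sigma_{V_k}^{-1}]-\sum_{k=1}^{K-1}[\Sigma_{S_k}^{-1}].\tag{1}$$

**Assumption C (Weak hidden interactions).** $U(x)=\sum_kU_k(x_{V_k})+\Phi(x)$, where all terms are $C^2$ and $\|\nabla^2\Phi(x)\|\le\eta\le\kappa$ for all $x$.

Interactions inside blocks may be of any order. For a nonparanormal law with precision matrix $\Theta$, we can take $\Phi(x)=\frac12x^\top\Theta_{O^c}x$.

The role of $\Theta$ is now played by the Fisher information $J=\mathbb E\,\nabla^2U(Z)$. It equals $\Theta$ in the nonparanormal case. It vanishes on non-edges, because $\partial_i\partial_jU\equiv0$ there (see Morrison et al., 2017). Let $\nu=\min_{(i,j)\in E_O}|J_{ij}|$.

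**Theorem 4.** *Let a blockwise nonparanormal law satisfy Assumptions A–C. Then*
$$\|\widetilde\Theta-J\|\le\delta:=7(K-1)\kappa^3\eta .$$
*Consequently, if $\max_{i,j}|\widehat\Theta_{ij}-\widetilde\Theta_{ij}|\le\varepsilon$ and $\delta+\varepsilon\le\tau<\nu-\delta-\varepsilon$, then*
$$E_O=\{(i,j)\in O:\ i\ne j,\ |\widehat\Theta_{ij}|>\tau\}.$$

The bound does not involve $p$ or the degree of the graph. The estimation error $\varepsilon$ depends only on the block laws, so the bounds of Chang et al. (2023) for their rank-based estimator of $\widetilde\Theta$ apply without change. Their exact recovery in $O$ therefore holds with Assumptions A–C and $\delta<\nu/2$ in place of the global copula and weak distortion assumptions.

## 5 Calcium Imaging Designs

We now apply Theorem 1 to recording schemes, beginning with thin layers.

**Corollary 1.** *Suppose that each block is an interval of at most $\lfloor p/3\rfloor-1$ nodes. There is a graph $G_0$ with $2p-3$ edges, all hidden, and maximum degree four, such that every supergraph of $G_0$ is universal. The densities can be taken to be pairwise.*

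Thus, whatever the Gaussian block laws are, *every* set of observed pairs is a possible $E_O$, including the empty set. This is so even for data generated by a nonparanormal law with no hidden edges, for which MAD has no distortion. The block sizes in the simulations of Chang et al. (2023) with $K=4,5,6$ meet the size condition.

The graph $G_0$ is a strip of triangles and has treewidth two. This is optimal, since by Theorem 2(b) no forest is universal when consecutive blocks share at least two nodes. Under Assumption A, Theorem 3 raises the number of edges needed to fit all block laws to at least $\max_k\binom{p_k}{2}$.

The phenomenon does not require a specially chosen graph.

**Corollary 2.** *Fix $K$, $\beta<1/6$ and $c>1/(1-3\beta)$. Suppose that each block has at most $\beta p$ nodes and each node lies in at most two blocks. An Erdős–Rényi graph with edge probability $c\log p/p$ is universal, with pairwise densities, with probability tending to one as $p\to\infty$.*

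For small $\beta$, this is close to the threshold $c=1$ at which the graph becomes connected.

If three-way interactions are allowed, one hidden pair $\{a,b\}$ is enough. The triangles $\{a,b,v\}$, $v\ne a,b$, form a backing of their union. Hence every design with $O^c\neq\emptyset$ and $p\ge3$, including one with two layers, has a universal graph with $2p-3$ edges.

## 6 Discussion

In nonparanormal Graph Quilting, the graph is identified by the part of the copula assumption that the data cannot test. With thin layers, Gaussian copulas on all blocks do not determine the presence or absence of a single observed edge. The global assumption can nevertheless be weakened considerably: bounded curvature and weak hidden interactions suffice for recovery in $O$.

Several questions remain. We have not characterized the universal graphs among all graphs. The density in Theorem 1 is not claimed to be continuous, and our smooth densities match the blocks only to arbitrary precision. Theorem 3 gives one Gaussian model per block, and we do not know whether a single one can serve all blocks. Finally, Theorem 4 does not address the minimal superset in $O^c$.

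## Appendix: Proofs

### A.1 Proof of Theorem 1

A *grid* is the partition of $\mathbb R^p$ into half-open cubes with corners in $n^{-1}\mathbb Z^p$, for some positive integer $n$. A *step function* is constant on the cubes of some grid. For integrable functions, write $g\sim g'$ if they have the same marginal on each block and the same integral over each cube of $N^{-1}\mathbb Z^p$. This relation is preserved by sums and by $L^1$ limits. Let $m=|\mathcal F|$.

The following lemma adds a prescribed mass while changing each factor only on a thin set.

**Lemma 1.** *Let $g$ be a positive integrable step function, $b$ a nonnegative step function with bounded support, and $M$ a positive integer. For $F\in\mathcal F$ there are bounded step functions $\psi_F(x_F)\ge1/2$ and sets $T_F\subseteq\mathbb R^F$ such that:*

1. *$\psi_F=1$ outside $T_F$, and $T_F$ occupies a fraction $1/M$ of each unit cube with integer corners;*
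2. *$g':=g\prod_F\psi_F\sim g+b$;*
3. *$\|g'-g\|_1\le\|b\|_1+2m\|g\|_1/M$.*

*Proof.* Fix a grid that refines $N^{-1}\mathbb Z^p$ and on whose cubes $g$ and $b$ are constant.

*Step 1: encoding the cube.* Choose $R$ so that $b$ vanishes outside $[-R,R]^p$. Number the grid intervals meeting $[-R,R]$ by $1,\dots,n-1$, and give all others the number $0$. Let $t_v(x_v)$ be $n^{v-1}$ times the number of the interval containing $x_v$, and put $t(x)=\sum_vt_v(x_v)$. The value $t(x)$ either determines the cube containing $x$ or shows that $b(x)=0$. Hence
$$M^m\,b(x)/g(x)=H(t(x))$$
for some $H\ge0$ on $\{0,\dots,n^p-1\}$.

Extend $H$ to $\Gamma=\mathbb Z/L\mathbb Z$, $L>n^p$, by a constant on the remaining residues, chosen so that $H$ has mean zero. Take $L$ large enough that $H\ge-2^{-m}$. Choose $F_0\in\mathcal F$ and define functions on $\Gamma$ by
$$\varphi_{F_0}=2^{m-1}H,\qquad \varphi_F=\tfrac12\big(L\,\mathbf 1_{\{0\}}-1\big)\quad(F\ne F_0).$$
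Each has mean zero and is at least $-1/2$. Convolution with $L\mathbf 1_{\{0\}}-1$, with respect to the uniform probability on $\Gamma$, fixes every function of mean zero. The convolution of all the $\varphi_F$ is therefore $H$.

*Step 2: fine digits.* For a node $v$, let $\Omega_v$ be the set of arrays $(a_{v,F},s_{v,F})_{F\ni v}$ with
$$a_{v,F}\in\mathbb Z/M\mathbb Z,\qquad s_{v,F}\in\Gamma,\qquad \sum_{F\ni v}s_{v,F}=0.$$
Cut each grid interval on axis $v$ into $|\Omega_v|$ equal parts and label them by $\Omega_v$. This makes $a_{v,F}$ and $s_{v,F}$ functions of $x_v$. Since $\mathcal F$ covers $V$, we can choose a member $F(v)$ containing $v$. Define
$$y_F=\sum_{v\in F}s_{v,F}+\sum_{v:\,F(v)=F}t_v\in\Gamma,\qquad T_F=\Big\{\sum_{v\in F}a_{v,F}=0\Big\},$$
$$\psi_F=1+\mathbf 1_{T_F}\,\varphi_F(y_F).$$
These depend only on $x_F$, they satisfy part 1, and $\sum_Fy_F=t(x)$.

*Step 3: what a block sees.* Fix $k$, a grid cube, and the exact value of $x_{V_k}$ in that cube. Let the other coordinates be uniform in the cube. Their labels are then independent and uniform.

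Each $F$ contains a node $v\notin V_k$, and $a_{v,F}$ is used only by $T_F$. So the events $T_F$ are independent, have probability $1/M$, and are independent of $y=(y_F)_F$.

The vector $y$ is a constant plus the image of a uniform group element under a homomorphism. It is thus uniform on a coset of a subgroup of $\Gamma^{\mathcal F}$. That subgroup is generated by the vectors $e_F-e_{F'}$ for which $F$ and $F'$ share a node outside $V_k$. By Definition 3, it consists of all vectors with sum zero. Hence $y$ is uniform on $\{\sum_Fy_F=t(x)\}$, and any $m-1$ of its coordinates are independent and uniform.

Now expand $\prod_F\psi_F$. Every term indexed by a nonempty proper subfamily of $\mathcal F$ has mean zero. The term indexed by all of $\mathcal F$ has mean $M^{-m}$ times the convolution of the $\varphi_F$ at $t(x)$. Therefore
$$\mathbb E\prod_F\psi_F=1+M^{-m}H(t(x))=1+b/g .$$
Multiply by $g$, which is constant on the cube. Summing over the cubes compatible with $x_{V_k}$ gives equality of the block marginals. Integrating over $x_{V_k}$ within one cube gives equality of the cube masses. This proves part 2.

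*Step 4: the size of the change.* Let $T=\{x:x_F\in T_F\text{ for some }F\}$. Then $\int_Tg\le m\|g\|_1/M$, and $g'=g$ outside $T$. By part 2, $\int_Tg'=\int_Tg+\|b\|_1$. Part 3 follows from $|g'-g|\le(g'+g)\mathbf 1_T$. ∎

*Proof of Theorem 1.* We start from
$$g_0(x)=\prod_{v\in V}w(x_v)\prod_{\{u,v\}\in E}\big(1+\mathbf 1\{x_u\ge0,\ x_v\ge0\}\big),$$
where $w$ is constant on each interval $[j,j+1)$, $j\in\mathbb Z$, with value
$$\min\Big\{1,\ 2^{-|E|}\min_{\|x\|_\infty\le|j|+1}q(x)\Big\}.$$
Considering a coordinate of largest absolute value shows that $0<g_0\le q$.

On each dyadic cube of side $2^{-n}$ inside $[-n,n)^p$, let $r_n$ be the infimum of $q-g_0$ over that cube. Let $r_n=0$ elsewhere, and $r_0=0$. As $q$ is continuous, $r_n$ increases to $q-g_0$. Hence $q=g_0+\sum_{n\ge1}b_n$, where $b_n=r_n-r_{n-1}$ is a nonnegative step function with bounded support.

Apply Lemma 1 successively to $g_{n-1}$, $b_n$ and $M_n=2^{n+3}m$. This gives sets $T_F^n$ and functions
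$$g_n=g_{n-1}\prod_F\psi_F^n\ \sim\ g_0+b_1+\dots+b_n .$$
In particular $\|g_n\|_1\le1$. By part 3 of the lemma, $\sum_n\|g_n-g_{n-1}\|_1<\infty$. So $g_n$ converges in $L^1$ to a density $\pi\sim q$. This proves parts 2 and 3 of the theorem.

Since $\sum_n1/M_n<\infty$, almost every $x_F$ lies in only finitely many $T_F^n$, by the Borel–Cantelli lemma on each unit cube. Thus $\psi_F=\prod_n\psi_F^n$ is almost everywhere a finite product of positive numbers. We set $\psi_F=1$ on the exceptional set. Then $g_0\prod_F\psi_F$ is a positive version of $\pi$ with the stated factorization. All its factors live on cliques of $G$, so the graph of $\pi$ is contained in $G$.

Conversely, let $\{u,v\}\in E$. If $u$ and $v$ were conditionally independent given the other variables, then
$$\frac{\pi(x_u,x_v,z)\,\pi(x_u',x_v',z)}{\pi(x_u',x_v,z)\,\pi(x_u,x_v',z)}=1\tag{2}$$
for almost every $(x_u,x_v,x_u',x_v',z)$. Draw these coordinates independently, with $x_u',x_v'$ uniform on $[-1,0)$ and all others uniform on $[0,1)$. Each of the four points in (2) is uniform on a unit cube. It therefore has $x_F\in T_F^n$ for some $F$ and $n$ with probability at most $m\sum_n1/M_n=1/8$. With probability at least $1/2$, $\pi$ equals $g_0$ at all four points, and the ratio in (2) is then $2$. So the graph of $\pi$ is exactly $G$.

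Finally, each $g_n$ is $\prod_vw(x_v)$ times finitely many bounded positive factors on edges and members of $\mathcal F$. The function $w$ is integrable, since $\prod_vw(x_v)\le q$. Mollify each factor. The mollified $w$ converges in $L^1$, and the other factors converge boundedly almost everywhere, so the product converges to $g_n$ in $L^1$. Normalizing and letting $n\to\infty$ gives the last assertion. ∎

### A.2 Proof of Theorem 2

(a) Let $S\subsetneq V_k$. Choose $i\in V_k\setminus S$ and a node $j$ in another component of $G-S$. Let $\Sigma$ have correlation $\rho\in(1-p^{-2},1)$ between any two distinct nodes outside $S$, and all other off-diagonal entries zero. Suppose that $Z$ has graph $G$ and these block laws.

The law of block $k$ gives $Z_i\perp Z_S$, and the Markov property gives $Z_i\perp Z_j\mid Z_S$. Hence $Z_i\perp Z_j$ and $\|Z_i-Z_j\|_{L^2}=\sqrt2$. However, $i$ and $j$ are joined by a path of fewer than $p$ observed pairs that avoids $S$. The triangle inequality along this path gives
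$$\|Z_i-Z_j\|_{L^2}\le p\sqrt{2(1-\rho)}<\sqrt2,$$
a contradiction.

(b) We use two standard facts about a chordal graph (Lauritzen, 1996). Its maximal cliques can be arranged in a junction tree. The intersections of adjacent cliques in this tree are its minimal vertex separators.

Suppose that no subset of a block separates $G$. Then adjacent cliques in the tree share a node outside $V_k$, for every $k$. So the maximal cliques form a backing. A backing implies universality by Theorem 1.

Suppose instead that a subset of a block separates $G$, and take $S$ minimal among such subsets. Then $S$ is the intersection of two distinct maximal cliques, so $|S|<s$. It follows that $S$ is a proper subset of its block and contains no overlap $V_k\cap V_{k+1}$. Thus $S$ does not separate $O$, and $G$ is not universal by (a). ∎

### A.3 Proof of Theorem 3

Write $T=V_k$, let $\iota:\mathbb R^T\to\mathbb R^p$ be padding by zeros, and put
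$$x(t)=(\nabla U)^{-1}(\iota t),\qquad t\in\mathbb R^T.$$
By Assumption A, this map is well defined and $\kappa$-Lipschitz.

*Step 1: the block coordinates of $x(t)$ are nearly linear.* Let $\mathbb E_t$ refer to the density proportional to $\exp(t^\top z_T-U(z))$. Integration by parts and strong convexity give
$$p=\mathbb E_t\big[(Z-x(t))^\top(\nabla U(Z)-\iota t)\big]\ge\kappa^{-1}\,\mathbb E_t|Z-x(t)|^2 .$$
The block is Gaussian, so $\mathbb E_tZ_T=\Sigma_Tt$. Therefore
$$|x(t)_T-\Sigma_Tt|\le\sqrt{\kappa p}\qquad\text{for all }t.\tag{3}$$

*Step 2: all coordinates are nearly affine on suitable cubes.* By the Arzelà–Ascoli theorem, there are $R_n\to\infty$ such that $y_n(t)=x(R_nt)/R_n$ converges locally uniformly to a Lipschitz map $y$. By (3), $y(t)_T=\Sigma_Tt$. By Rademacher's theorem, $y$ is differentiable at some point $t_0$. Its derivative $L$ there satisfies $\iota^\top L=\Sigma_T$.

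Choose $\rho_n\downarrow0$ so slowly that $\sup_{|t-t_0|\le1}|y_n-y|=o(\rho_n)$. Put $t_n=R_nt_0$ and $r_n=R_n\rho_n$. Uniformly over $s\in[0,1]^T$,
$$x(t_n+r_ns)=x(t_n)+r_nLs+o(r_n).$$
Applying the Lipschitz map $\nabla U$ to both sides shows that
$$F_n(s):=r_n^{-1}\big\{\nabla U\big(x(t_n)+r_nLs\big)-\iota t_n\big\}\longrightarrow\iota s$$
uniformly on $[0,1]^T$.

*Step 3: averaging the Hessian.* The average of the derivative of $F_n$ over the cube is $H^{(n)}L$, where
$$H^{(n)}=\int_{[0,1]^T}\nabla^2U\big(x(t_n)+r_nLs\big)\,ds .$$
Each column of this average is also the difference between the averages of $F_n$ over two opposite faces. Hence $H^{(n)}L\to\iota$. Any limit point $H_k$ of $(H^{(n)})$ lies in the closed convex hull of the Hessians and satisfies $H_kL=\iota$. It is positive definite, and
$$(H_k^{-1})_T=\iota^\top H_k^{-1}\iota=\iota^\top L=\Sigma_T .$$

Every Hessian vanishes on the non-edges of $G$, so $H_k$ does too, and $\mathcal N(0,H_k^{-1})$ is Markov to $G$. Rescaling $H_k$ to unit diagonal leaves the correlation matrix of $H_k^{-1}$ unchanged. Thus $\Sigma_T$ lies in the image of an open subset of $\mathbb R^{|E|}$ under a smooth map. This image is null when $|E|<\binom{p_k}{2}$. ∎

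### A.4 Proof of Theorem 4

Write $\mathbb E_T$ for conditional expectation given $Z_T$, and write unions of sets by juxtaposition. The inequality of Brascamp and Lieb (1976) implies that a density $e^{-U}$ with $\nabla^2U\succeq\kappa^{-1}I$ satisfies
$$\operatorname{Var}(h)\le\kappa\ell^2\quad\text{for every $\ell$-Lipschitz }h.\tag{4}$$
The same bound holds after conditioning on any set of coordinates. The next lemma is a standard kind of consequence; compare Otto and Reznikoff (2007).

**Lemma 2.** *Let $A,B,C$ partition $V$, with $\|\nabla^2_{A,B}U\|\le\eta$ everywhere. If $h(x_B,x_C)$ is $\ell$-Lipschitz in $x_B$, then*
$$\|(\mathbb E_{AC}-\mathbb E_C)h\|_{L^2}\le\kappa^{3/2}\eta\ell .$$

*Proof.* For a unit vector $u\in\mathbb R^A$, differentiation under the integral gives
$$u^\top\nabla_A\,\mathbb E_{AC}h=-\operatorname{Cov}\big(h,\ u^\top\nabla_AU\ \big|\ Z_A,Z_C\big).$$
The two functions in the covariance are Lipschitz in $x_B$ with constants $\ell$ and $\eta$. By (4) and the Cauchy–Schwarz inequality, $\mathbb E_{AC}h$ is $\kappa\eta\ell$-Lipschitz in $x_A$. Now apply (4) conditionally on $Z_C$. ∎

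*Proof of Theorem 4.* Let $T$ be a subset of a block. The coordinates of $\mathbb E_T\nabla U$ outside $T$ vanish by integration by parts. Those in $T$ form the gradient of the negative log density of $Z_T$, which is Gaussian. Hence $\mathbb E_T\nabla U=[\Sigma_T^{-1}]Z$.

Fix a unit vector $v$, and put $h=v^\top\nabla U$ and $W_k=V_1\cup\dots\cup V_k$. By (1) and telescoping,
$$h-v^\top\widetilde\Theta Z=\sum_{k=1}^{K-1}D_kh,\qquad D_k=(\mathbb E_{W_{k+1}}-\mathbb E_{V_{k+1}})-(\mathbb E_{W_k}-\mathbb E_{S_k}).\tag{5}$$

Fix $k$, and set $S=S_k$, $A=W_k\setminus S$, $B=V\setminus W_k$ and $B'=V_{k+1}\setminus S$. By Assumption B, we have $B'\subseteq B$, the first $k$ blocks lie in $AS$, and the others lie in $SB$. Hence $\nabla^2_{A,B}U=\nabla^2_{A,B}\Phi$ has norm at most $\eta$. Write $h=h_1+h_2+h_3$, where
$$h_1(x_A,x_S)=v^\top\nabla\sum_{l\le k}U_l,\qquad h_2(x_S,x_B)=v^\top\nabla\sum_{l>k}U_l,\qquad h_3=v^\top\nabla\Phi .$$
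The function $h$ is $\kappa$-Lipschitz and $h_3$ is $\eta$-Lipschitz. So $h_1$ is $2\kappa$-Lipschitz in $x_A$, and $h_2$ is $2\kappa$-Lipschitz in $x_B$. Every term of $D_k$ conditions on $Z_S$, so $D_k$ can be applied to each piece.

First, $D_kh_1=-(\mathbb E_{SB'}-\mathbb E_S)h_1$. Its $L^2$ norm is at most that of $(\mathbb E_{SB}-\mathbb E_S)h_1$. By Lemma 2 with $A$ and $B$ exchanged, this is at most $2\kappa^{5/2}\eta$.

Second,
$$D_kh_2=(\mathbb E_{ASB'}-\mathbb E_{SB'})h_2-(\mathbb E_{AS}-\mathbb E_S)h_2 .$$
Lemma 2, with $C=SB'$ and with $C=S$, bounds the norm of each term by $2\kappa^{5/2}\eta$.

Third, $D_k$ is a difference of two orthogonal projections that annihilate constants, and such a difference has norm at most one. By (4), $\|D_kh_3\|_{L^2}\le\sqrt\kappa\,\eta$.

Since $\kappa\ge1$, these bounds and (5) give
$$\|v^\top(\nabla U-\widetilde\Theta Z)\|_{L^2}\le7(K-1)\kappa^{5/2}\eta .$$
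Integration by parts gives $\mathbb E[Z\,\nabla U^\top]=I$ and $\mathbb E[\nabla U\,\nabla U^\top]=J\preceq\kappa I$. For any unit vector $w$, therefore,
$$|v^\top(J-\widetilde\Theta)w|=\big|\mathbb E\big[v^\top(\nabla U-\widetilde\Theta Z)\cdot w^\top\nabla U\big]\big|\le7(K-1)\kappa^3\eta .$$

It follows that $|\widehat\Theta_{ij}|\le\delta+\varepsilon$ on observed non-edges, while $|\widehat\Theta_{ij}|\ge\nu-\delta-\varepsilon$ on $E_O$. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* Split $1,\dots,p$ into three consecutive runs of lengths $m_1\ge m_2\ge m_3\ge m_1-1$, and interleave them:
$$1,\ \ m_1+1,\ \ m_1+m_2+1,\ \ 2,\ \ m_1+2,\ \ m_1+m_2+2,\ \dots$$
Let $G_0$ join the nodes that are at most two places apart in this list. It has $2p-3$ edges and maximum degree four. Adjacent nodes differ by at least $m_2-1\ge\lfloor p/3\rfloor-1$, so all edges are hidden.

In particular, a block never contains two consecutive entries of the list. After any subset of a block is deleted, successive remaining entries are still adjacent. So the edges of $G_0$ form a backing, and Theorem 1 applies to every supergraph. ∎

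*Proof of Corollary 2.* The hidden edges form a backing if they induce a connected graph on each of the $K+1$ sets $T=V$ and $T=V\setminus V_k$. In each case, every node of $T$ forms a hidden pair with at least $(1-3\beta)p$ nodes of $T$. A subset of $T$ with $s\le p/2$ nodes is thus joined to the rest of $T$ by at least $s((1-3\beta)p-s)$ hidden pairs. The probability that the hidden edges fail to connect $T$ is at most
$$\sum_{1\le s\le p/2}\binom ps\,p^{-cs(1-3\beta-s/p)} .$$
Choose $\epsilon>0$ with $c(1-3\beta-\epsilon)>1$. The terms with $s\le\epsilon p$ are dominated by a geometric series whose sum tends to zero. Since $1-3\beta>1/2$, the remaining terms sum to at most $2^pp^{-c'p}$ for some $c'>0$. A union bound over $T$ and Theorem 1 complete the proof. ∎
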